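# The Maximum of the Pinned Brownian Sheet Without Double Sums

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Hogan and Siegmund that the maximum of the pinned Brownian sheet on the unit square exceeds $u$ with probability asymptotic to $(4\log 2)u^2e^{-2u^2}$ as $u\to\infty$. The sheet is sampled on a Poisson grid, and we count the points which are highest in both their row and their column. The count reduces to an elementary calculation for a single Brownian bridge. Short proofs of the two companion large deviation theorems on the largest rise of a Brownian bridge are also included.

## 1. Introduction and Summary.

The pinned Brownian sheet is the continuous, zero mean Gaussian field $W_0$ on $[0,1]^2$ with covariance
$$E\,W_0(s,t)W_0(s',t')=(s\wedge s')(t\wedge t')-ss'tt'.$$
Its maximum is the limit in law of the one-sided Kolmogorov–Smirnov statistic for bivariate observations with independent, continuously distributed coordinates. Tail probabilities of the maximum are therefore approximate significance levels. After bounds by Goodman [12] and by Cabaña and Wschebor [6], the exact asymptotics were found by Hogan and Siegmund [13]. Our main purpose is a simpler proof of their result, given in Section 2.

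**Theorem 1.** As $u\to\infty$,
$$P\Big\{\max_{0\le s,t\le1}W_0(s,t)>u\Big\}\sim(4\log2)\,u^2e^{-2u^2}.\tag{1.1}$$

The proof in [13] adapts the double sum method of Pickands [16]. General theorems of this kind are developed by Piterbarg [17], Chan and Lai [7], and Dębicki, Hashorva and Ji [8]. Bai and Kalaj [4] treat sheets based on other distribution functions, and a streamlined recent account of the method is [9]. One localizes near the curve $st=1/2$, cuts a neighborhood of it into blocks, and proves a functional limit theorem on each block. One must then bound joint excursions on pairs of blocks and evaluate a constant defined by letting the blocks grow. These steps rest on maximal inequalities for Gaussian fields. Blocks can be avoided by means of sojourn times (Berman [5]) or a likelihood ratio identity (Siegmund and Yakir [20]), but one must then pass to the limit in the expectation of a functional of the whole local field.

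The proof below needs no functional limit theorem, no maximal or comparison inequality, no estimate of discretization error, and no Pickands constant. Call a point of a grid a *peak* if the field is larger there than at the other grid points of its row and column. Two observations suffice.

First, the four paths which leave a point parallel to the axes are *exactly* independent Brownian bridges, given their endpoints. On a Poisson grid this bounds the expected number of peaks above $u$, with the sharp constant and uniformly in the intensity of the grid. The upper bound in (1.1) follows.

Second, on a grid of intensity $au^2$, a peak of height about $u$ near the curve $st=1/2$ is very likely the highest grid point. This takes only a union bound over single points, and it gives the lower bound.

Several ingredients are borrowed. Bounding a tail probability by a mean number of local maxima is the Rice method for smooth fields [3]. That the sheet is locally a sum of two independent Brownian motions is used in [13], and such additivity is basic to the heuristic calculations of Aldous [1]. The rotation argument in Lemma 2.1 is the classical one of Sparre Andersen and Spitzer. Aurzada, Döring and Pitters [2] use persistence at randomly sampled times to obtain occupation time laws, including Lévy's uniform law for the bridge.

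For completeness we also prove the other two theorems of [13]. Let $W_\xi$ be a Brownian bridge from $0$ at time $0$ to $\xi$ at time $m$. For $x>0$ let $\nu(x)=\lim_{c\to\infty}E\exp(-xO_c)$, where $O_c$ is the overshoot of the level $c$ by a random walk with $N(x/2,1)$ steps.

**Theorem 2.** Fix $\zeta>0$ and $\xi_0<\zeta$, and put $u=m\zeta$, $\xi=m\xi_0$. As $m\to\infty$, with $i,j,m$ integers,
$$P\Big\{\max_{0\le i<j\le m}[W_\xi(j)-W_\xi(i)]>u\Big\}\sim\nu^2[2(2\zeta-\xi_0)]\,\frac{2(2u-\xi)(u-\xi)}m\,e^{-2u(u-\xi)/m}.$$

**Theorem 3.** With $u$ and $\xi$ as in Theorem 2, as $m\to\infty$,
$$P\Big\{\sup_{0\le s<t\le m}[W_\xi(t)-W_\xi(s)]>u\Big\}=\Big[\frac{2(2u-\xi)(u-\xi)}m+1+o(1)\Big]e^{-2u(u-\xi)/m}.$$

These are proved in Sections 3 and 4, which are not needed for Theorem 1 and for which we claim less novelty. The proof of Theorem 2 decomposes according to the location of the maximum. It is close in spirit to Siegmund [19], who treats exponential families. The proof of Theorem 3 inverts a transform due to Taylor [21]; see [18] for related exact formulas.

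## 2. Proof of Theorem 1.

Throughout, $N$ is a standard normal variable, $\varphi_c$ is the $N(0,c)$ density, and
$$f(c)=(1-e^{-c})/c,\qquad f(0)=1.$$
Put $\psi(\epsilon)=0$ for $\epsilon\le0$, and for $\epsilon>0$ put
$$\psi(\epsilon)=Ef(N^2/\epsilon^2)=\epsilon\int_{-\infty}^\infty f(r^2)\varphi_1(\epsilon r)\,dr.$$
Integration by parts gives $\int f(r^2)\,dr=2\sqrt\pi$. Hence $\psi$ is continuous and
$$\psi(\epsilon)/\epsilon\uparrow\sqrt2\qquad(\epsilon\downarrow0).\tag{2.1}$$

**Lemma 2.1.** Let $b$ be a Brownian bridge on $[0,T]$ from $0$ to $-\mu T$, where $\mu\ne0$. The probability $q$ that $b$ is negative at all points of an independent Poisson process of rate $\kappa$ satisfies
$$\psi(\mu\kappa^{-1/2})\le q\le\kappa^{-1/2}\big(\sqrt2\,|\mu|+T^{-1/2}\big).$$

**Proof.** Write $b(r)=r[B(1/r-1/T)-\mu]$, with $B$ a standard Brownian motion. The time $\sigma$ at which $B$ first hits $\mu$ is distributed as $\mu^2/N^2$. The last zero $\gamma$ of $b$ is given by
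$$1/\gamma=1/T+\sigma.$$
After $\gamma$ the path has the sign of $-\mu$. By the strong Markov property of $B$, given $\gamma$, the path on $[0,\gamma]$ is a bridge from $0$ to $0$.

Suppose $n$ Poisson points fall in $[0,\gamma]$. They cut this bridge into $n+1$ exchangeable increments with sum zero. Exactly one cyclic rotation of the increments has its first $n$ partial sums negative, namely the one starting at the largest partial sum. So all $n$ sampled values are negative with probability $1/(n+1)$. Averaging over $n$ gives $q\le Ef(\kappa\gamma)$, with equality if $\mu>0$.

Since $f$ decreases and $\gamma\le\min(T,1/\sigma)$,
$$f(\kappa/\sigma)\le f(\kappa\gamma)=(1-e^{-\kappa\gamma})\Big(\frac\sigma\kappa+\frac1{\kappa T}\Big)\le f(\kappa/\sigma)+f(\kappa T).$$
Now use $Ef(\kappa/\sigma)=\psi(|\mu|\kappa^{-1/2})$, (2.1), and $f(c)\le\min(1,1/c)\le c^{-1/2}$. ∎

Let $W$ be white noise on $S=[0,1]^2$, and put $X(A)=W(A)-|A|W(S)$. For $z=(s,t)$ write $R_z=[0,s]\times[0,t]$ and $v=st$. We may take $W_0(z)=X(R_z)$, which has variance $v(1-v)$.

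For $z$ interior to $S$ and $x>0$, let $P_{z,x}$ denote probability given $W_0(z)=x$. Under this law $X$ is Gaussian, and normal regression gives
$$E_{z,x}X(A)=x\Big(\frac{|A\cap R_z|}v-\frac{|A\setminus R_z|}{1-v}\Big),\qquad \operatorname{Var}_{z,x}[X(A)-X(A')]\le|A\triangle A'|.\tag{2.2}$$

Let $\Pi,\Pi'$ be Poisson processes of rate $\lambda$ on $[0,1]$, independent of each other and of $W$. Let $M$ be the maximum of $W_0$ over $S$, and $M_\lambda$ its maximum over $\Pi\times\Pi'$, with $\max\emptyset=-\infty$. In the enlarged grid $(\Pi\cup\{s\})\times(\Pi'\cup\{t\})$ define
$$p_\lambda(z,x)=P_{z,x}\{z\text{ is the highest point}\},\qquad q_\lambda(z,x)=P_{z,x}\{z\text{ is a peak}\}.$$
Ties have probability zero, and $p_\lambda\le q_\lambda$. Mecke's formula ([15], Theorem 4.1) states that $E\sum_{s\in\Pi}F(s,\Pi)=\lambda\int_0^1EF(s,\Pi\cup\{s\})\,ds$ for measurable $F\ge0$. Summing over the location of the highest grid point, and applying this formula to $\Pi$ and to $\Pi'$, we get
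$$P\{M_\lambda>u\}=\int_S\int_u^\infty\lambda^2p_\lambda(z,x)\,\varphi_{v(1-v)}(x)\,dx\,dz.\tag{2.3}$$

For the lower bound we shall use the following limit, in which $a>0$ is fixed:
$$u\to\infty,\quad\lambda=au^2,\quad x/u\to1,\quad z\to(s_0,t_0)\in(0,1)^2,\quad s_0t_0=\tfrac12.\tag{2.4}$$

**Lemma 2.2.** Put $T_1=T_2=v$, $T_3=t-v$, $T_4=s-v$, and $m_1=m_2=x/v$, $m_3=m_4=x/(1-v)$. For every $\lambda>0$,
$$\lambda^2q_\lambda(z,x)\le Q(z,x):=v\prod_{i=1}^4\big(\sqrt2\,m_i+3T_i^{-1/2}\big).$$
In the limit (2.4),
$$\liminf q_\lambda(z,x)\ge\psi^2\big(2\sqrt{s_0/a}\big)\,\psi^2\big(2\sqrt{t_0/a}\big).$$

**Proof.** For $0\le r\le T_i$, let $b_i(r)$, $i=1,\dots,4$, be the values of $W_0-W_0(z)$ at
$$(s-r/t,\,t),\qquad(s,\,t-r/s),\qquad(s+r/t,\,t),\qquad(s,\,t+r/s).$$
The grid samples these paths at independent Poisson processes of rates $\kappa_1=\kappa_3=\lambda/t$ and $\kappa_2=\kappa_4=\lambda/s$. The point $z$ is a peak exactly when all sampled values are negative.

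We have $b_i(r)=\pm X(A_i(r))$, where $A_i(r)$ is a growing strip of area $r$. Put $\mu_i=-b_i(T_i)/T_i$. Then $b_i(r)+\mu_ir$ is, up to sign, the white noise integral of
$$1_{A_i(r)}-(r/T_i)\,1_{A_i(T_i)}.$$
The rectangles $A_1(T_1)=A_2(T_2)=R_z$, $A_3(T_3)$ and $A_4(T_4)$ do not overlap. So the displayed functions are orthogonal to the indicators of these rectangles and to constants. They are also orthogonal for different $i$. Only the pair $i=1,2$ needs comment, and on $R_z$ these are mean zero functions of different coordinates.

Thus the processes $b_i(r)+\mu_ir$ are independent bridges from $0$ to $0$, and they are independent of $(\mu_1,\dots,\mu_4)$. Since $W_0(z)=v\mu_1$, this remains true under $P_{z,x}$. Conditioning on the $\mu_i$ and applying Lemma 2.1 gives
$$E_{z,x}\prod_i\psi(\mu_i\kappa_i^{-1/2})\le q_\lambda(z,x)\le\frac v{\lambda^2}\,E_{z,x}\prod_i\big(\sqrt2\,|\mu_i|+T_i^{-1/2}\big).$$
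Here $\mu_1=\mu_2=x/v$. For $i=3,4$, (2.2) shows that $\mu_i$ has mean $m_i$ and variance at most $1/T_i$, so $\|\mu_i\|_2\le m_i+T_i^{-1/2}$. The Cauchy–Schwarz inequality now gives the first assertion. In the limit (2.4) each $\mu_i/u\to2$ in probability, which gives the second. ∎

**Lemma 2.3.** In the limit (2.4), $q_\lambda(z,x)-p_\lambda(z,x)\to0$.

**Proof.** For $w=(s',t')$ write
$$W_0(w)-x=H+V+D,\qquad H=W_0(s',t)-x,\quad V=W_0(s,t')-x.$$
Up to sign, $D$ is the value of $X$ on the rectangle with opposite corners $z$ and $w$. If $z$ is a peak but not the highest point, some $w\in\Pi\times\Pi'$ has $H<0$, $V<0$ and $W_0(w)\ge x$. These inequalities force $|H|\le|D|$. Taking the expected number of such points and substituting $w=z+h/u^2$ gives
$$q_\lambda-p_\lambda\le a^2\int_{\{h:\,w\in S\}}P_{z,x}\{|H|\le|D|,\ W_0(w)\ge x\}\,dh.\tag{2.5}$$

Fix $h=(h_1,h_2)$ with $h_1\ne0$. The rectangle has area $O(u^{-4})$, so $uD\to0$ in probability by (2.2). On the other hand $H=\pm X(A)$ for a strip of area $|A|=t|h_1|/u^2$, and its conditional variance is $|A|+O(|A|^2)$. So $uH$ is normal with variance tending to $t_0|h_1|>0$, and its density stays bounded. Hence the integrand in (2.5) tends to zero.

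To dominate it, let $\delta=|R_w\triangle R_z|$. Each horizontal line at a height in $(0,t)$ meets $R_w\triangle R_z$ in length $|s-s'|$ or $s$, hence in length at least $s|s-s'|$. Thus $\delta\ge v|s-s'|$, and likewise $\delta\ge v|t-t'|$. By (2.2), $W_0(w)-x$ has mean at most $-x\delta$ and variance at most $\delta$. For large $u$ the integrand is therefore at most
$$\exp(-x^2\delta/2)\le\exp\{-\max(|h_1|,|h_2|)/5\},$$
and dominated convergence applies. ∎

**Proof of Theorem 1.** In (2.3) substitute
$$s=v^\theta,\qquad t=v^{1-\theta},\qquad v=\tfrac12+\eta/u,\qquad x=u+y/u,$$
so that $dx\,dz=u^{-2}\log(1/v)\,d\theta\,d\eta\,dy$. With $\rho=[4v(1-v)]^{-1}=(1-4\eta^2/u^2)^{-1}$ we obtain
$$\frac{P\{M_\lambda>u\}}{u^2e^{-2u^2}}=\int\frac{\lambda^2p_\lambda}{u^4}\,g_u,\qquad g_u=\log(1/v)\sqrt{2\rho/\pi}\;e^{2u^2-2\rho x^2}.\tag{2.6}$$
The integral is over $0<\theta<1$, $\eta\in\mathbb R$, $y>0$, and integrands are taken to vanish for $|\eta|\ge u/2$. For fixed $(\theta,\eta,y)$, as $u\to\infty$,
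$$g_u\to g=(\log2)\sqrt{2/\pi}\,e^{-8\eta^2-4y},\qquad Q/u^4\to\tfrac12(2\sqrt2)^4=32.$$
Note that $32\int g=4\log2$.

*Upper bound.* For fixed $u$, continuity of $W_0$ gives $P\{M_\lambda>u\}\to P\{M>u\}$ as $\lambda\to\infty$. Since $Q$ does not depend on $\lambda$, Lemma 2.2 yields
$$\frac{P\{M>u\}}{u^2e^{-2u^2}}\le\int\frac Q{u^4}\,g_u.\tag{2.7}$$
It remains to dominate the integrand for $u\ge1$. Each of $1/v$, $1/(1-v)$ and $\log(1/v)$ is at most $4\rho$. Also $T_3=v(v^{-\theta}-1)\ge\theta v(1-v)=\theta/(4\rho)$, and similarly $T_4\ge(1-\theta)/(4\rho)$. Finally $\rho-1\ge4\eta^2/u^2$, so
$$2\rho x^2-2u^2\ge2(\rho-1)u^2+4y\ge(\rho-1)+4\eta^2+4y.$$
The integrand in (2.7) is thus at most a constant times
$$\rho^6e^{-\rho}\,[\theta(1-\theta)]^{-1/2}(1+y)^4e^{-4\eta^2-4y}.$$
As $\rho^6e^{-\rho}$ is bounded, the right side of (2.7) tends to $4\log2$ by dominated convergence.

*Lower bound.* Use $M\ge M_\lambda$ with $\lambda=au^2$. For fixed $(\theta,\eta,y)$, (2.4) holds with $s_0=2^{-\theta}$ and $t_0=2^{\theta-1}$. By (2.6), Lemmas 2.2 and 2.3, and Fatou's lemma,
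$$\liminf_{u\to\infty}\frac{P\{M>u\}}{u^2e^{-2u^2}}\ge\int a^2\,\psi^2\big(2\sqrt{s_0/a}\big)\,\psi^2\big(2\sqrt{t_0/a}\big)\,g.$$
By (2.1), as $a\to\infty$ the factor multiplying $g$ increases to $64s_0t_0=32$. The right side therefore tends to $4\log2$. ∎

## 3. Proof of Theorem 2.

Put $\mu=2\zeta-\xi_0$ and $\Delta=\zeta/\mu\in(0,1)$. For an integer interval $I=(i,j]$ of length $k$, let $Z(I)=W_\xi(j)-W_\xi(i)$. The required probability is
$$\sum_I\int_u^\infty p(I,x)\,P\{Z(I)\in dx\},\qquad p(I,x)=P\{Z(J)<x\text{ for all }J\ne I\mid Z(I)=x\}.\tag{3.1}$$
Only $k<m$ contributes, since $\xi<u$.

**Lemma 3.1.** The measure $P\{Z(I)\in dx\}$ on pairs $(I,x)$ with $x>u$ has total mass asymptotic to $m(1-\Delta)(2\mu^2)^{-1}e^{-2u(u-\xi)/m}$. When it is normalized to have mass one, in probability
$$k/m\to\Delta,\qquad x/m\to\zeta,\qquad\min(i,m-j)\to\infty.\tag{3.2}$$

**Proof.** The variable $Z(I)$ has mean $k\xi_0<u$ and variance $c_k=k(1-k/m)\le m/4$, and
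$$\frac{(u-k\xi_0)^2}{2c_k}=\frac{2u(u-\xi)}m+\frac{\mu^2(k-m\Delta)^2}{2c_k}.$$
So lengths with $|k-m\Delta|>m^{2/3}$ are negligible. Uniformly over the other lengths, $(u-k\xi_0)/c_k\to2\mu$, and Mills' ratio gives
$$P\{Z(I)>u\}\sim(2\mu)^{-1}e^{-2u(u-\xi)/m}\,\varphi_{c_k}\big(\mu(k-m\Delta)\big).$$
There are $m-k+1\sim m(1-\Delta)$ intervals of each such length, and the Riemann sum of the last factor over these $k$ tends to $1/\mu$. This gives the mass and the first limit in (3.2). Given $k$, the excess $x-u$ has mean at most $\sqrt{c_k}$ and $i$ is uniformly distributed, which gives the other two. ∎

**Lemma 3.2.** Along any sequence satisfying (3.2), $p(I,x)\to4\mu^4\nu^2(2\mu)$.

**Proof.** Given $Z(I)=x$, the unit steps of $W_\xi$ have mean $x/k\to\mu$ inside $I$ and mean $(\xi-x)/(m-k)\to-\mu$ outside. Their covariances differ from those of independent unit variance steps by $O(1/m)$.

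Let $J=(i',j']$ and $\delta=|I\triangle J|$. For large $m$, $Z(J)-x$ has mean at most $-\mu\delta/2$ and variance at most $\delta$, so it is nonnegative with probability at most $e^{-\mu^2\delta/8}$. If $J$ misses $I$, then $\delta\ge k$; otherwise $\delta=|i-i'|+|j-j'|$. We may therefore restrict to $|i-i'|,|j-j'|\le K$, with an error which vanishes as $m\to\infty$ and then $K\to\infty$.

For these $J$, $Z(J)-x$ is the sum of the changes caused by moving each endpoint separately. So $I$ beats them all exactly when four walks, two from each endpoint, stay negative for $K$ steps. It follows that $p(I,x)\to\alpha^4$, where $\alpha$ is the probability that a walk with $N(-\mu,1)$ steps stays negative forever.

Let $\tau$ and $H$ be the first ascending ladder epoch and height of a walk with $N(\mu,1)$ steps. Duality and Wald's identity give $\alpha=1/E\tau=\mu/EH$ ([11], Chapter XII). Changing the drift from $-\mu$ to $\mu$ gives $1-\alpha=Ee^{-2\mu H}$. By the renewal theorem the limiting overshoot has density $P\{H>y\}/EH$ (see [10] or [11], Chapter XI). Hence
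$$\nu(2\mu)=\frac{1-Ee^{-2\mu H}}{2\mu EH}=\frac{\alpha^2}{2\mu^2}.\qquad∎$$

**Proof of Theorem 2.** Since $0\le p\le1$, (3.1) is asymptotic to the mass in Lemma 3.1 times the limit in Lemma 3.2. Finally, $2m\mu^2(1-\Delta)=2(2u-\xi)(u-\xi)/m$. ∎

## 4. Proof of Theorem 3.

Let $Z$ be the supremum in Theorem 3. Put $d=u-\xi$, $b=2u-\xi$ and $\mu=b/m$. For $\operatorname{Re}\theta>0$ define the analytic functions
$$w(\theta)=\frac{2\theta d}{e^{2\theta u}-1},\qquad K(\theta)=1+2\theta d\,f(w(\theta)).$$
We shall use the elementary bounds
$$|w|\le\frac{2|\theta|d}{e^{2u\operatorname{Re}\theta}-1},\qquad|f(w)|\le e^{|w|},\qquad|f(w)-1|\le|w|e^{|w|}.\tag{4.1}$$

**Lemma 4.1.** For all $m>0$ and $u>\max(0,\xi)$,
$$P\{Z>u\}=e^{-2ud/m}\,EK(\mu+iN/\sqrt m).$$

**Proof.** Let $B$ be standard Brownian motion, $L_t=-\min_{s\le t}B_s$, $Y=B+L$, and $\tau=\inf\{t:Y_t>u\}$. For $\theta>0$ and $\beta\ge0$, Itô's formula shows that $e^{-\theta^2t/2-\beta L_t}(\theta\cosh\theta Y_t+\beta\sinh\theta Y_t)$, stopped at $\tau$, is a bounded martingale (cf. Kennedy [14]). This gives Taylor's formula
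$$Ee^{-\theta^2\tau/2-\beta L_\tau}=\frac\theta{\theta\cosh\theta u+\beta\sinh\theta u},$$
or equivalently $E[e^{-\theta^2\tau/2};L_\tau\in dl]=(\theta/\sinh\theta u)\,e^{-l\theta\coth\theta u}\,dl$.

Hold $u$ and $\xi$ fixed, and let $F(m)=\varphi_m(\xi)P\{Z>u\}$. This function is continuous, by Brownian scaling and because $Z$ has no atom at $u$. Since $B_\tau=u-L_\tau$, the strong Markov property gives $F(m)=E[\varphi_{m-\tau}(L_\tau-d);\tau<m]$. Using $\int_0^\infty e^{-\theta^2r/2}\varphi_r(y)\,dr=e^{-\theta|y|}/\theta$, we find
$$\int_0^\infty e^{-\theta^2m/2}F(m)\,dm=\frac1{\sinh\theta u}\int_0^\infty e^{-l\theta\coth\theta u-\theta|l-d|}\,dl=\frac{e^{-\theta b}K(\theta)}\theta.$$
Laplace inversion gives
$$F(m)=\frac1{2\pi i}\int e^{\theta^2m/2-\theta b}K(\theta)\,d\theta,$$
an absolutely convergent integral along the right branch of the hyperbola $\operatorname{Re}\theta^2=\mu^2$.

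Move the contour to the line $\operatorname{Re}\theta=\mu$. By (4.1), the connecting segments at heights $\pm R$ contribute nothing as $R\to\infty$. Indeed, where $\operatorname{Re}\theta\le R/2$ the integrand is at most $\exp\{-3mR^2/8+O(R)\}$, and elsewhere it is $O(Re^{-bR/2})$. At $\theta=\mu+iy$ the exponent equals $-b^2/(2m)-my^2/2$. Therefore $F(m)=\varphi_m(b)\,EK(\mu+iN/\sqrt m)$, and $\varphi_m(b)/\varphi_m(\xi)=e^{-2ud/m}$. ∎

**Proof of Theorem 3.** Now $\mu=2\zeta-\xi_0>0$ is fixed and $d=O(m)$. At $\theta=\mu+iN/\sqrt m$, (4.1) gives $|w|\le Cme^{-2\mu\zeta m}(1+|N|)$ for a constant $C$ and all large $m$. Hence
$$EK(\mu+iN/\sqrt m)=1+2\mu d+O(m^2e^{-2\mu\zeta m}).$$
Since $2\mu d=2(2u-\xi)(u-\xi)/m$, the theorem follows from Lemma 4.1. ∎

## References

1. Aldous, D. *Probability Approximations via the Poisson Clumping Heuristic*, Springer (1989).
2. Aurzada, F., Döring, L. and Pitters, H. H. Occupation times and areas derived from random sampling, arXiv:2406.09886.
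3. Azaïs, J.-M. and Wschebor, M. *Level Sets and Extrema of Random Processes and Fields*, Wiley (2009).
4. Bai, L. and Kalaj, D. Approximation of Kolmogorov–Smirnov test statistic, *Stochastics* **93** (2021), 993–1027.
5. Berman, S. M. *Sojourns and Extremes of Stochastic Processes*, Wadsworth & Brooks/Cole (1992).
6. Cabaña, E. and Wschebor, M. The two parameter Brownian bridge, *Ann. Probab.* **10** (1982), 289–302.
7. Chan, H. P. and Lai, T. L. Maxima of asymptotically Gaussian random fields and moderate deviation approximations to boundary crossing probabilities of sums of random variables with multidimensional indices, *Ann. Probab.* **34** (2006), 80–121.
8. Dębicki, K., Hashorva, E. and Ji, L. Extremes of a class of nonhomogeneous Gaussian random fields, *Ann. Probab.* **44** (2016), 984–1012.
9. Dębicki, K., Hashorva, E. and Rolski, T. Exact asymptotics for Gaussian extremes: scalar methods and vector extensions, arXiv:2612.45775.
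10. Durrett, R. *Probability: Theory and Examples*, 4th ed., Cambridge University Press (2010).
11. Feller, W. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley (1971).
12. Goodman, V. Distribution estimates for functionals of the two parameter Wiener process, *Ann. Probab.* **4** (1976), 977–982.
13. Hogan, M. L. and Siegmund, D. Large deviations for the maxima of some random fields, Technical Report 33, Department of Statistics, Stanford University (1985); *Adv. Appl. Math.* **7** (1986), 2–22.
14. Kennedy, D. P. Some martingales related to cumulative sum tests and single-server queues, *Stochastic Process. Appl.* **4** (1976), 261–269.
15. Last, G. and Penrose, M. *Lectures on the Poisson Process*, Cambridge University Press (2017).
16. Pickands, J. Upcrossing probabilities for stationary Gaussian processes, *Trans. Amer. Math. Soc.* **145** (1969), 51–73.
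17. Piterbarg, V. I. *Asymptotic Methods in the Theory of Gaussian Processes and Fields*, American Mathematical Society (1996).
18. Salminen, P. and Vallois, P. On maximum increase and decrease of Brownian motion, arXiv:math/0512440.
19. Siegmund, D. Approximate tail probabilities for the maxima of some random fields, *Ann. Probab.* **16** (1988), 487–501.
20. Siegmund, D. and Yakir, B. Tail probabilities for the null distribution of scanning statistics, *Bernoulli* **6** (2000), 191–213.
21. Taylor, H. M. A stopped Brownian motion formula, *Ann. Probab.* **3** (1975), 234–246.
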